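\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\eta_{\rm enc}}
\newcommand{\ed}{\eta_{\rm dec}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Single Identity for the Global Minima of a\\ Linear Latent Variable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Ziyin (2022) determined the global minima of a linear latent variable model, and with them the threshold for posterior collapse. This work derives their theorem from one algebraic identity. In a suitable basis of the latent space, the loss is a constant plus four nonnegative terms, and the minimizers are read off by setting these terms to zero. The proof computes no gradient and uses neither von Neumann's trace inequality nor the solution of probabilistic PCA. It finds every minimizer, for all dimensions and all spectra, and corrects two details of the original statement.
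\end{abstract}

\section{Introduction}

A trained variational autoencoder (VAE) \citep{kingma2014} often leaves some latent coordinates unused: their posterior equals the prior, whatever the input \citep{bowman2016}. This is called posterior collapse. Linear models are the standard setting in which it can be analyzed exactly \citep{dai2018,lucas2019,wang2022,dang2024}. Even there, two things make the analysis laborious: (1) the loss is nonconvex and couples the encoder, the decoder and the encoder variance; (2) a small latent space must choose among the directions of the data, and one has to prove that it chooses the leading ones.

Suppose that a target $y$ is predicted from an input $x$ through a latent variable $z$, by minimizing the weighted negative evidence lower bound (ELBO)
\begin{equation}\label{eq:elbo}
    \E\big[-\E_{q(z|x)}\log p(y|z)\big]+\beta\,\E\big[D_{KL}(q(z|x)\,\|\,p(z))\big].
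\end{equation}
The main theorem of \citet[Theorem 2]{wang2022} gives the global minima of Eq.~\eqref{eq:elbo} when the encoder and decoder are linear and Gaussian and the encoder variance is learned. Existing proofs optimize one group of parameters after another. We show that a change of basis makes all of these optimizations unnecessary.

The contributions are the following:
\begin{compactitem}
    \item we write the excess loss, at every parameter value, as a sum of four nonnegative terms;
    \item we deduce the theorem of Wang and Ziyin, with the complete set of minimizers, for diagonal and for full encoder covariance;
    \item we obtain their theorem for a fixed encoder variance from the same identity.
\end{compactitem}
Beyond the singular value decomposition (SVD) that appears in the statement, the proof rests on two facts: $d-1$ homogeneous linear equations in $d$ unknowns have a nonzero solution, and $\log s\le s-1$. Section~\ref{sec:related} reviews the earlier proofs, and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} gives the identity and the theorems. Section~\ref{sec:example} works through a small example, and Section~\ref{sec:outlook} notes what is not covered. Appendix~\ref{app:proofs} completes the proofs that are sketched in the text.

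\section{Related Works}\label{sec:related}

\textit{Direct Solutions of the Linear Model}. \citet{wang2022} solve a gradient equation for the encoder, substitute the result, take an SVD of the decoder, and align it with the data by von Neumann's trace inequality. They then minimize over the singular values of the decoder and over the encoder variances, each time by differentiation and a case analysis. \citet{dang2024} also work from zero-gradient conditions. They note that the intermediate result of Wang and Ziyin for a fixed variance covers only the isotropic case, supply the general version, and treat conditional and hierarchical models. More recently, \citet{hirn2026} rederived the thresholds from a one-mode calculation with the decoder aligned to the principal directions, and \citet{doutsas2026} found local stability thresholds for non-Gaussian models.

\textit{Reduction to Probabilistic PCA}. For $y=x$ and $\beta=1$, \citet{dai2018} and \citet{lucas2019} reduce the problem to maximum likelihood in probabilistic PCA (pPCA). They also show that a diagonal encoder covariance forces orthogonal decoder columns, the former by Hadamard's inequality. The reduction is short, but it leaves the nonconvex part of the problem to \citet{tipping1999}, who classify the stationary points and compare them. There are more direct treatments of pPCA \citep{malik2020,younes2024}. These split the decoder into an orthonormal frame and a list of scales, optimize the frame by an extremal property of eigenvalues, and then optimize the scales.

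\textit{Borrowed Ideas}. Three ingredients below are classical. The function $\delta$ in Eq.~\eqref{eq:delta} is Stein's loss \citep{james1961}, and its nonnegativity is a standard way to find the unconstrained Gaussian covariance estimate. Choosing a basis whose $i$-th vector avoids the first $i-1$ singular directions is the textbook device for best-fit subspaces \citep[Chapter 3]{blum2020}. Two of our four terms make up the usual gap between the ELBO and the log-likelihood, which underlies the reduction to pPCA. The step that appears to be new is to take the basis orthonormal for the posterior precision instead of the Euclidean inner product. The pPCA part of the loss then splits into two nonnegative terms as well, and nothing is left to optimize.

\section{Problem Setting}\label{sec:setting}

We use the model and symbols of \citet{wang2022}. The input $x\in\R^{D_0}$ and the target $y\in\R^{d_2}$ have any joint distribution with finite second moments, for example that of a training set. The latent variable is $z\in\R^{d_1}$, and no relation among the dimensions is assumed. The encoder, decoder and prior are
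\[
q(z|x)=\mathcal N(W^\top x,\Sigma),\qquad p(y|z)=\mathcal N(Uz,\ed^2I),\qquad p(z)=\mathcal N(0,\ee^2I),
\]
and $\beta,\ed,\ee>0$ are constants. Wang and Ziyin take $\Sigma$ to be diagonal. We allow any positive definite $\Sigma$ and obtain the diagonal case by restriction.

For a positive definite $d_1\times d_1$ matrix $X$ with eigenvalues $s_i$, let
\begin{equation}\label{eq:delta}
    \delta(X):=\Tr X-d_1-\log\det X=\sum_{i}(s_i-1-\log s_i).
\end{equation}
Since $\log s\le s-1$ with equality only at $s=1$, we have $\delta(X)\ge0$ with equality only at $X=I$. With $A:=\E[xx^\top]$, and without the normalizing constant of the decoder, Eq.~\eqref{eq:elbo} becomes
\begin{equation}\label{eq:loss}
    L_{\rm VAE}(U,W,\Sigma)=\frac{\E\|UW^\top x-y\|^2+\Tr(U\Sigma U^\top)}{2\ed^2}
    +\frac\beta2\left[\frac{\Tr(W^\top AW)}{\ee^2}+\delta\!\left(\frac{\Sigma}{\ee^2}\right)\right].
\end{equation}

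\textbf{Notation}. Put $\tau:=\beta\ed^2$ and $(s)_+:=\max(0,s)$. Write $A=P_A\Phi P_A^\top$, where the diagonal matrix $\Phi$ holds the $d_0$ positive eigenvalues of $A$ and $P_A$ has orthonormal columns. Define
\[
\tilde x:=\Phi^{-1/2}P_A^\top x,\qquad V:=\Phi^{1/2}P_A^\top W,\qquad Z:=\E[y\tilde x^\top].
\]
Then $\E[\tilde x\tilde x^\top]=I$, and $W^\top x=V^\top\tilde x$ almost surely. The loss therefore depends on $W$ only through $V$, and every $V\in\R^{d_0\times d_1}$ comes from some $W$.

An SVD of $Z$ is a factorization $Z=F\Sigma_ZG^\top$ with $F,G$ orthogonal and singular values $\zeta_1\ge\zeta_2\ge\cdots$. The columns of $F$ and $G$ are $f_i$ and $g_i$. We set $\zeta_i$, $f_i$ and $g_i$ to zero when the index is out of range, so that $Z^\top f_i=\zeta_ig_i$ for all $i$. Given numbers $\lambda_i$ and $\theta_i$, we write $\Lambda\in\R^{d_2\times d_1}$ and $\Theta\in\R^{d_0\times d_1}$ for the rectangular diagonal matrices with these entries. Finally,
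\[
\Gamma:=\diag(\gamma_1,\dots,\gamma_{d_1}),\qquad \gamma_i:=\max(1,\zeta_i^2/\tau).
\]

\textbf{Units}. Replacing $(y,U,W,\Sigma)$ by $(y/\sqrt\tau,\ \ee U/\sqrt\tau,\ W/\ee,\ \Sigma/\ee^2)$ reduces Eq.~\eqref{eq:loss} to the case $\tau=\ee=1$, with $\zeta_i$ replaced by $\zeta_i/\sqrt\tau$. We call these \emph{standard units}. The theorems are stated in the original units and proved in standard units. There, expanding the square gives $L_{\rm VAE}=\frac\beta2(\E\|y\|^2+J)$, where
\begin{equation}\label{eq:J}
    J=\Tr(VMV^\top)-2\Tr(V^\top Z^\top U)+\Tr(M\Sigma)-d_1-\log\det\Sigma,\qquad M:=I+U^\top U.
\end{equation}

\section{Main Results}\label{sec:main}

We first state the identity, and then apply it to a fixed and to a learned $\Sigma$. The theorems carry the same numbers as their counterparts in \citet{wang2022}. The main one, Theorem~\ref{thm:main}, depends only on Propositions~\ref{prop:basis} and~\ref{prop:identity}.

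\subsection{General Result}

Work in standard units, and fix an SVD of $Z$ and a decoder $U$. Call a square matrix $T=[t_1,\dots,t_{d_1}]$ \emph{adapted} if
\begin{equation}\label{eq:adapted}
    T^\top MT=I\qquad\text{and}\qquad Ut_i\perp f_1,\dots,f_{i-1}\quad\text{for every }i.
\end{equation}

\begin{proposition}\label{prop:basis}
An adapted $T$ exists. Every adapted $T$ satisfies $\|Z^\top Ut_i\|\le\zeta_i\|Ut_i\|$, with equality only if $ZZ^\top Ut_i=\zeta_i^2Ut_i$.
\end{proposition}

\textit{Proof sketch}. Choose the columns from last to first. Each has to satisfy only $d_1-1$ homogeneous linear equations. The inequality follows by expanding $Ut_i$ in $f_i,f_{i+1},\dots$. See Appendix~\ref{app:basis}. $\square$

\begin{proposition}\label{prop:identity}
Let $T$ be adapted and $R:=T^{-1}$. For every $V$ and every positive definite $\Sigma$,
\begin{equation}\label{eq:identity}
    \boxed{\;J+\delta(\Gamma)=\|VR^\top-Z^\top UT\|_F^2+\delta(R\Sigma R^\top)+\delta(T\Gamma T^\top)+\Delta,\;}
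\end{equation}
where $\Delta:=\sum_{i=1}^{d_1}\big(\gamma_i\|Ut_i\|^2-\|Z^\top Ut_i\|^2\big)$. The four terms on the right are nonnegative, and so is each summand of $\Delta$.
\end{proposition}

\textit{Proof sketch}. Expand the right side using $R^\top R=M$ and $\|Ut_i\|^2=1-\|t_i\|^2$. Everything that contains $T$ cancels. See Appendix~\ref{app:identity}. $\square$

The constant $\delta(\Gamma)$ does not depend on the parameters. The four terms measure, in order, the error in the encoder mean, the encoder variance, the scales of the decoder and the directions of the decoder.

\subsection{Linear VAE with a Fixed $\Sigma$}

\begin{theorem}\label{thm:fixed}
Fix $\Sigma=\ee^2I$, and let
\[
\lambda_i=\sqrt{\frac{\sqrt\tau}{\ee^2}\,(\zeta_i-\sqrt\tau)_+},\qquad
\theta_i=\sqrt{\frac{\ee^2}{\sqrt\tau}\,(\zeta_i-\sqrt\tau)_+}.
\]
The global minimizers of $L_{\rm VAE}$ are exactly the pairs with $U=F\Lambda P$ and $\Phi^{1/2}P_A^\top W=G\Theta P$, where $F,G$ come from any SVD of $Z$ and $P$ is any orthogonal $d_1\times d_1$ matrix.
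\end{theorem}

\textit{Proof sketch}. For this $\Sigma$, the two $\delta$ terms on the right of Eq.~\eqref{eq:identity} add up to $\|R-\Gamma^{1/2}T^\top\|_F^2$ plus a constant. The minimizers are the points where the three resulting terms vanish. See Appendix~\ref{app:fixed}. $\square$

\subsection{Linear VAE with a Learned $\Sigma$}

\begin{theorem}\label{thm:main}
For $1\le i\le d_1$, let
\begin{equation}\label{eq:values}
(\lambda_i,\ \theta_i,\ \sigma_i^*)=
\begin{cases}
\left(\dfrac{\sqrt{\zeta_i^2-\tau}}{\ee},\ \ \dfrac{\ee\sqrt{\zeta_i^2-\tau}}{\zeta_i},\ \ \dfrac{\ee\sqrt\tau}{\zeta_i}\right)&\text{if }\zeta_i^2>\tau=\beta\ed^2,\\[3mm]
(0,\ 0,\ \ee)&\text{otherwise,}
\end{cases}
\end{equation}
and let $\Sigma^*=\diag(\sigma_1^{*2},\dots,\sigma_{d_1}^{*2})$.
\begin{compactenum}[(a)]
\item Over all positive definite $\Sigma$, the global minimizers of $L_{\rm VAE}$ are exactly the triples with
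\begin{equation}\label{eq:solution}
    U=F\Lambda P,\qquad \Phi^{1/2}P_A^\top W=G\Theta P,\qquad \Sigma=P^\top\Sigma^*P,
\end{equation}
where $F,G$ come from any SVD of $Z$ and $P$ is any orthogonal $d_1\times d_1$ matrix.
\item Over diagonal $\Sigma$, the global minimizers are exactly those triples in Eq.~\eqref{eq:solution} for which $P^\top\Sigma^*P$ is diagonal. In particular, $P=I$ gives a minimizer with $\Sigma=\Sigma^*$.
\end{compactenum}
In both cases the minimum is $\E\|y\|^2/(2\ed^2)-\frac\beta2\,\delta(\Gamma)$.
\end{theorem}

\begin{proof}
In standard units, Eq.~\eqref{eq:values} says that $\lambda_i^2=\gamma_i-1$, $\theta_i=\zeta_i\lambda_i/\gamma_i$ and $\Sigma^*=\Gamma^{-1}$. Note that $\gamma_i=\zeta_i^2$ whenever $\lambda_i\ne0$. Proposition~\ref{prop:identity} gives $J\ge-\delta(\Gamma)$, and we determine when equality holds.

\textit{Eq.~\eqref{eq:solution} gives equality.} For such a triple, $M=P^\top\Gamma P$. Take $T=P^\top\Gamma^{-1/2}$, so that $R=\Gamma^{1/2}P$ and $Ut_i=\lambda_i\gamma_i^{-1/2}f_i$. This $T$ is adapted for the SVD in question, $\Delta=0$, and $R\Sigma R^\top=T\Gamma T^\top=I$. Both $VR^\top$ and $Z^\top UT$ have $i$-th column $\zeta_i\lambda_i\gamma_i^{-1/2}g_i$. All four terms vanish.

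\textit{Equality gives Eq.~\eqref{eq:solution}.} Take an adapted $T$, and suppose that all four terms vanish. From $T\Gamma T^\top=I$, the matrix $P:=\Gamma^{1/2}T^\top$ is orthogonal. From $R\Sigma R^\top=I$ and $VR^\top=Z^\top UT$,
\begin{equation}\label{eq:encoder}
    \Sigma=TT^\top=M^{-1}=P^\top\Gamma^{-1}P,\qquad V=Z^\top U\Sigma.
\end{equation}
The columns $u_i=\gamma_i^{1/2}Ut_i$ of $UP^\top$ have Gram matrix $P(M-I)P^\top=\Gamma-I$. They are thus orthogonal with lengths $\lambda_i$, and the nonzero ones come first, say $u_1,\dots,u_r$. For $i\le r$ we have $\gamma_i=\zeta_i^2$, so $\Delta=0$ and Proposition~\ref{prop:basis} give $ZZ^\top u_i=\zeta_i^2u_i$. Hence $u_1/\lambda_1,\dots,u_r/\lambda_r$ are the first $r$ left singular vectors in some SVD of $Z$. For that SVD, $U=F\Lambda P$ and $V=Z^\top F\Lambda\Gamma^{-1}P=G\Theta P$.

This proves (a) and the value of the minimum. The minimum is attained at the diagonal matrix $\Sigma^*$, so (b) follows.
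\end{proof}

The values in Eq.~\eqref{eq:values} are those of \citet{wang2022}. Their printed statement differs from Theorem~\ref{thm:main} in two details, and both changes are necessary.

First, it lets $P$ be arbitrary while keeping $\Sigma=\Sigma^*$. By Eq.~\eqref{eq:encoder}, the covariance must rotate with the weights, so the printed triple is optimal if and only if $P$ commutes with $\Sigma^*$. Section~\ref{sec:example} shows a case where it is not optimal. This link between $P$ and $\Sigma$ is already present in \citet{dai2018}, \citet{lucas2019} and \citet{dang2024}.

Second, it sets $\sigma_i^*=0$ for $i>\min(d_0,d_2)$, which makes the loss infinite. The correct value is $\ee$, in agreement with their own Proposition~3.

\subsection{Implications}

\textbf{The collapse threshold}. Say that the coordinate $z_j$ is \emph{collapsed} if $q(z_j|x)=p(z_j)$ almost surely.

\begin{corollary}
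At every global minimizer with a learned diagonal $\Sigma$, the number of collapsed coordinates equals the number of $i\le d_1$ with $\zeta_i^2\le\beta\ed^2$. In particular, the collapse is complete if and only if $\zeta_1^2\le\beta\ed^2$.
\end{corollary}

\begin{proof}
Eq.~\eqref{eq:values} gives $\theta_i^2+\sigma_i^{*2}=\ee^2$, so $V^\top V+\Sigma=\ee^2I$. If $\Sigma_{jj}=\ee^2$, the $j$-th column of $V$ therefore vanishes, and $z_j$ is collapsed. Otherwise its variance differs from that of the prior. The diagonal of $\Sigma$ is a rearrangement of that of $\Sigma^*$, and $\sigma_i^*=\ee$ exactly when $\zeta_i^2\le\tau$.
\end{proof}

\textbf{Input-dependent variance}. If the encoder uses a covariance $\Sigma(x)$, the loss is the average over $x$ of $L_{\rm VAE}(U,W,\Sigma(x))$. The minimum is therefore unchanged, and Eq.~\eqref{eq:encoder} forces $\Sigma(x)$ to be almost surely constant at a minimizer. This recovers the corresponding results of \citet{wang2022} and \citet{dang2024}.

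\textbf{What the proof avoids}. Relative to the arguments reviewed in Section~\ref{sec:related},
\begin{compactitem}
    \item no stationary point is computed, and the existence of a minimizer is a conclusion;
    \item a dimension count replaces the SVD of the decoder and the trace inequality;
    \item there is no optimization over scales or variances, and the threshold enters only through the definition of $\gamma_i$;
    \item repeated or zero singular values, the boundary case $\zeta_i^2=\tau$, and an oversized latent space need no separate treatment.
\end{compactitem}

\section{A Numerical Example}\label{sec:example}

\textit{Setting}. Let all dimensions equal $2$, with $y=x$, $A=\diag(4,1)$ and $\beta=\ed=\ee=1$. Then $Z=\diag(2,1)$, $\Gamma=\diag(4,1)$, and we may take $F=G=I$. Theorem~\ref{thm:main} gives
\[
\Lambda=\diag(\sqrt3,0),\qquad\Theta=\diag(\sqrt3/2,0),\qquad\Sigma^*=\diag(1/4,1).
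\]
The second coordinate is collapsed, and the minimum is $1+\log2$.

\textit{Results}. Let $P$ be the rotation by an angle $\varphi$. Take $U=\Lambda P$ and $V=\Theta P$, but keep $\Sigma=\Sigma^*$. The only part of Eq.~\eqref{eq:loss} that depends on $\varphi$ is $\Tr(U\Sigma U^\top)=\frac34+\frac94\sin^2\varphi$. Hence
\[
L_{\rm VAE}=1+\log2+\tfrac98\sin^2\varphi,
\]
so $P$ cannot be arbitrary when $\Sigma$ is left unrotated. The identity gives the same excess. With $R=\Gamma^{1/2}P$, three of its terms vanish. The matrix $R\Sigma^*R^\top$ has determinant $1$ and trace $2+\frac94\sin^2\varphi$, so $\frac\beta2\,\delta(R\Sigma^*R^\top)=\frac98\sin^2\varphi$.

\section{Outlook}\label{sec:outlook}

We have obtained the global minima of the linear latent variable model as the common zeros of four nonnegative terms. The argument concerns global minima at a given decoder variance, and it does not classify the other critical points. It also bypasses the problem with a prescribed anisotropic $\Sigma$, for which we refer to \citet{dang2024}. Since Eq.~\eqref{eq:identity} holds at every parameter value, it may be useful for bounding the distance from a nearly optimal model to the set of minimizers. It would also be interesting to know whether hierarchical linear models admit an identity of the same kind.

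\appendix

\section{Proofs}\label{app:proofs}

We work in standard units, so $\gamma_i=\max(1,\zeta_i^2)$.

\subsection{Proof of Proposition~\ref{prop:basis}}\label{app:basis}

\begin{proof}
Choose $t_{d_1},\dots,t_1$ in this order. At step $i$, the conditions
\[
f_j^\top Ut=0\quad(j<i),\qquad t_j^\top Mt=0\quad(j>i)
\]
are $d_1-1$ homogeneous linear equations for $t\in\R^{d_1}$. Let $t_i$ be a nonzero solution. Since $M$ is positive definite, we can scale it so that $t_i^\top Mt_i=1$. The resulting $T$ is adapted.

For any adapted $T$, the vector $u=Ut_i$ has no component along $f_1,\dots,f_{i-1}$. Therefore
\[
\zeta_i^2\|u\|^2-\|Z^\top u\|^2=\sum_{j\ge i}(\zeta_i^2-\zeta_j^2)(f_j^\top u)^2\ge0 .
\]
If the sum is zero, $u$ has components only along those $f_j$ with $\zeta_j=\zeta_i$, so $ZZ^\top u=\zeta_i^2u$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:identity}}\label{app:identity}

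\begin{proof}
The relation $T^\top MT=I$ shows that $T$ is invertible, that $R^\top R=M$, and that $\|Ut_i\|^2=1-\|t_i\|^2$. Hence
\begin{align*}
\|VR^\top-Z^\top UT\|_F^2&=\Tr(VMV^\top)-2\Tr(V^\top Z^\top U)+\|Z^\top UT\|_F^2,\\
\delta(R\Sigma R^\top)&=\Tr(M\Sigma)-d_1-\log\det\Sigma-\log\det M,\\
\delta(T\Gamma T^\top)&=\Tr(T\Gamma T^\top)-d_1-\log\det\Gamma+\log\det M,\\
\Delta&=\Tr\Gamma-\Tr(T\Gamma T^\top)-\|Z^\top UT\|_F^2.
\end{align*}
The four lines add up to $J+\delta(\Gamma)$. The first is a squared norm, and the next two are nonnegative by Eq.~\eqref{eq:delta}. Each summand of $\Delta$ is nonnegative by Proposition~\ref{prop:basis}, because $\gamma_i\ge\zeta_i^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
Here $\Sigma=I$, and the claimed values satisfy $\lambda_i^2=\gamma_i^{1/2}-1$ and $\theta_i=\zeta_i\lambda_i\gamma_i^{-1/2}$. Again $\gamma_i=\zeta_i^2$ whenever $\lambda_i\neq0$. Since $RT=I$,
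\[
\delta(RR^\top)+\delta(T\Gamma T^\top)=\|R-\Gamma^{1/2}T^\top\|_F^2+2\Tr\Gamma^{1/2}-2d_1-\log\det\Gamma,
\]
and Eq.~\eqref{eq:identity} becomes
\[
J+\|\Gamma^{1/2}-I\|_F^2=\|VR^\top-Z^\top UT\|_F^2+\|R-\Gamma^{1/2}T^\top\|_F^2+\Delta .
\]
The middle term on the right vanishes if and only if $RR^\top=\Gamma^{1/2}$, that is, $T=P^\top\Gamma^{-1/4}$ for an orthogonal $P$.

If $U=F\Lambda P$ and $V=G\Theta P$, then $M=P^\top\Gamma^{1/2}P$. The matrix $T=P^\top\Gamma^{-1/4}$ is adapted, with $Ut_i=\lambda_i\gamma_i^{-1/4}f_i$. Thus $\Delta=0$, and both $VR^\top$ and $Z^\top UT$ have $i$-th column $\zeta_i\lambda_i\gamma_i^{-1/4}g_i$. All three terms vanish, so the pair is a minimizer.

It follows that all three terms vanish at every minimizer, for any adapted $T$. Then $T=P^\top\Gamma^{-1/4}$ for an orthogonal $P$, and the columns $\gamma_i^{1/4}Ut_i$ of $UP^\top$ have Gram matrix $\Gamma^{1/2}-I$. They are orthogonal with lengths $\lambda_i$. By $\Delta=0$ and Proposition~\ref{prop:basis}, the nonzero ones are eigenvectors of $ZZ^\top$ with eigenvalues $\zeta_1^2,\zeta_2^2,\dots$. Hence $U=F\Lambda P$ for some SVD of $Z$, and $V=Z^\top UTT^\top=Z^\top F\Lambda\Gamma^{-1/2}P=G\Theta P$.
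\end{proof}

\end{document}
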